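\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Nonlinear Kantorovich problems]{Nonlinear Kantorovich problems for cost functions with non-convex level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We consider the Kantorovich problem with conditional measures for cost functions $h(x,p)=\Psi(g(p)-f(x))$. Popova proved that a minimum exists if $\Psi$ is strictly convex and of class $C^{1,1}_{loc}$, the mapping $g$ is bounded and has convex level sets, and the first marginal is sufficiently diffuse. We show that it is enough for the level sets to become convex after adding an open set free of Dirac measures. This covers the variance and other measures of dispersion. We also remove the smoothness of $\Psi$ and the boundedness of $g$. In the scalar case the convex function $\Psi$ and the first marginal are arbitrary. In higher dimensions we find the exact condition on the first marginal for strictly convex $\Psi$, and we allow every convex $\Psi$ if $f$ has an absolutely continuous distribution. For two classes of scalar functions $g$ our condition on level sets is also necessary.

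Keywords: nonlinear Kantorovich problem, weak optimal transport, conditional measure, Monge problem, convex integration.

\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on completely regular Souslin spaces $X$ and $Y$. A plan is a Borel probability measure on $X\times Y$ with marginals $\mu$ and $\nu$, and $\Pi(\mu,\nu)$ is the set of all plans. The classical Kantorovich problem asks for a plan minimizing the integral of a given function on $X\times Y$. The Monge problem admits only plans concentrated on graphs of mappings. We refer to \cite{Sant}, \cite{V09} for both problems.

Every plan has conditional measures: $\sigma(dx\,dy)=\sigma^x(dy)\,\mu(dx)$. In the nonlinear (or weak) Kantorovich problem, introduced in \cite{GRST} and \cite{ABC}, one minimizes over $\Pi(\mu,\nu)$ the functional
$$
J_h(\sigma)=\int_X h(x,\sigma^x)\,\mu(dx),
$$
where $h$ is a function of a point $x\in X$ and a probability measure $p$ on $Y$.

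If $h$ is nonnegative, lower semicontinuous and convex in $p$, then a minimum exists. This was proved in \cite{BBP} for Polish spaces, in \cite{BR} for completely regular spaces, and in \cite{BPRS} with only measurability in $x$. Without convexity one can pass to a linear problem for measures on $X\times\PP(Y)$, which has a solution (see \cite{ABP}, \cite{BPR}, \cite{BPRS}). The original problem, however, can have no solution even for a bounded continuous cost function \cite{BPR}. The strongest existence theorem known to us for non-convex cost functions $h(x,p)=\Psi(g(p)-f(x))$ is due to Popova \cite{P}. Her proof replaces the conditional measures of a solution of the linear problem by their barycenters. This is why it needs convex level sets (or sublevel sets) of $g$. For instance, it does not apply when $g(p)$ is the variance of $p$ and $\Psi(z)=z^2$.

We use the following notation. The space of Borel probability measures on $Y$ with the weak topology is $\PP(Y)$, the Dirac measure at $y$ is $\delta_y$, and Lebesgue measure on $\R^d$ is $\lambda_d$. The image of a measure $m$ under a mapping $F$ is $m\circ F^{-1}$. For a probability measure $p$ on $\R^n$ we write
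$$
b(p)=\int y\,p(dy),\qquad \Var(p)=\int|y-b(p)|^2\,p(dy).
$$
A Lipschitz hypersurface in $\R^d$, $d\ge2$, is the graph of a Lipschitz function on $\R^{d-1}$ in some orthonormal coordinates. For a vector $z$ of any dimension, $\Lambda(z)$ is the vector with coordinates $\arctan z_i$.

Given a continuous function $w\colon Y\to[1,\infty)$, let $\PP_w(Y)$ be the set of measures $p\in\PP(Y)$ with $w\in L^1(p)$. Its topology is generated by the functionals $p\mapsto\int\varphi w\,dp$, $\varphi\in C_b(Y)$. For $w=1$ this is the space $\PP(Y)$. If $\nu\in\PP_w(Y)$, then $\sigma^x\in\PP_w(Y)$ almost everywhere for every plan $\sigma$.

We repeatedly use the fact that an atomless finite Borel measure on a Souslin space can be transformed by a Borel mapping into any Borel measure of the same mass on a Souslin space (see \cite[Sections 9.1, 9.2]{B07}).

In Section~2 we prove our main result, an existence theorem which contains that of \cite{P} and weakens its assumptions on $g$, $\Psi$, $f$ and $\mu$. The new step is Proposition~\ref{key}. It moves the conditional measures of a plan from the convex hulls of given sets to the sets themselves, without changing the marginals. In Section~3 we show that our assumption on $\mu$ for strictly convex $\Psi$ is exact. In Section~4 we prove that our assumption on $g$ is necessary for barycentric functions and for strictly quasi-concave functions.

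\section{Existence for the Kantorovich problem with the cost function $\Psi(g(\sigma^x)-f(x))$}

This section deals with the problem
\begin{equation}\label{K}
\int_X\Psi\bigl(g(\sigma^x)-f(x)\bigr)\,\mu(dx)\to\inf,\qquad \sigma\in\Pi(\mu,\nu),
\end{equation}
where $f$ and $g$ take values in $\R^d$. We first recall the known result.

\begin{theorem}[{\cite[Theorem 3.1]{P}}]\label{old}
Let $f$ be continuous, let $g$ be bounded and continuous on $\PP(Y)$, and let $\Psi\in C^{1,1}_{loc}(\R^d)$ be nonnegative and strictly convex. For $d=1$ let $\mu$ be atomless, and for $d>1$ let $\mu\circ f^{-1}$ vanish on all sets of Hausdorff dimension at most $d-1$. Then the infimum in \eqref{K} is attained in each of two cases: {\rm(i)} all sets $\{g=u\}$ are convex; {\rm(ii)} all sets $\{g\le u\}$ are convex and $\Psi$ is increasing, the order being coordinatewise.
\end{theorem}

We replace convexity by the following property.

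\begin{definition}
A closed set $L\subset\PP_w(Y)$ is \emph{convex up to holes} if there is an open set $U\subset\PP_w(Y)$, containing no Dirac measures, such that $L\cup U$ is closed and convex.
\end{definition}

Closed convex sets have this property, with $U=\varnothing$. So does a level set $\{\Var=u\}$, $u\ge 0$, with $U=\{\Var>u\}$.

Our assumptions on $\mu$ concern only a part of this measure. Let $\mu^z$, $z\in\R^d$, be a Borel family of conditional measures of $\mu$ on the sets $f^{-1}(z)$. Put
\begin{equation}\label{theta}
X_*=\bigl\{x\in X:\ \mu(\{x\})=0,\ \mu^{f(x)}(\{x\})>0\bigr\},\qquad \theta=(\mu|_{X_*})\circ f^{-1}.
\end{equation}
The set $X_*$ is Borel and $\theta\le\mu\circ f^{-1}$. Each set $X_*\cap f^{-1}(z)$ is at most countable, so $\theta$ never has atoms. If $X=\R^d$ and $f(x)=x$, then $\theta$ is the atomless part of $\mu$.

\begin{theorem}\label{main}
Let $\mu\in\PP(X)$ and $\nu\in\PP_w(Y)$. Let $f\colon X\to\R^d$ be Borel, let $g\colon\PP_w(Y)\to\R^d$ be continuous, and let $\Psi\colon\R^d\to[0,+\infty]$ be convex and lower semicontinuous. Suppose that we are in one of the following cases:

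{\rm(a)} $d=1$;

{\rm(b)} $d\ge2$, $\Psi$ is finite and strictly convex, and $\theta$ vanishes on Lipschitz hypersurfaces;

{\rm(c)} $\theta$ is absolutely continuous with respect to $\lambda_d$.

\noindent
Let $C\subset\R^d$ be a closed convex cone, possibly $\{0\}$, such that $\Psi(z-v)\le\Psi(z)$ for all $z\in\R^d$, $v\in C$. Suppose that the sets
$$
L_u=\{p\in\PP_w(Y):\ u-g(p)\in C\}
$$
are convex up to holes for all $u\in\R^d$ outside an at most countable set. Then the infimum in \eqref{K} is attained.
\end{theorem}

Cases (i) and (ii) of Theorem~\ref{old} follow by taking $w=1$ and $C=\{0\}$ or $C=[0,\infty)^d$.

The proof rests on two propositions. Before stating them we make a reduction. Borel measures on Souslin spaces are Radon, and compact sets in these spaces are metrizable. By Lusin's theorem, $\mu$ is concentrated on a union of at most countably many disjoint compact sets on each of which $f$ is continuous. We may assume that every atom of $\mu$ is one of these sets. Similarly, $\nu$ is concentrated on a union of disjoint compact sets $Y_1\ne\varnothing, Y_2,\dots$. Replace $X$ and $Y$ by the topological sums of these compact sets. This changes neither the plans nor their costs. The natural mapping from the new space $\PP_w(Y)$ to the old one is continuous and affine and takes Dirac measures to Dirac measures. Hence all the hypotheses are preserved.

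Thus, until the end of the proof of Theorem~\ref{main}, the spaces $X$ and $Y$ are Polish, $f$ is continuous, the atoms of $\mu$ are isolated points, and the sets $B_k=Y_1\cup\dots\cup Y_k$ are compact and open.

Write $E=\PP_w(Y)$. The mapping $p\mapsto w\cdot p$ identifies $E$ with a closed subset of the space of finite nonnegative measures on $Y$. Therefore $E$ is Polish, and its topology is given by the metric
$$
\rho(p,q)=\sup\Bigl\{\int\varphi w\,d(p-q):\ |\varphi|\le1,\ \varphi\text{ is $1$-Lipschitz}\Bigr\}
$$
(see \cite[Theorem 8.3.2]{B07}). Choose numbers $1\le V_k\to\infty$ such that the function
$$
\Phi(p)=\sum_k V_k\int_{Y_k}w\,dp
$$
is finite at $p=\nu$. This function is lower semicontinuous, and by Prokhorov's theorem its sublevel sets are compact in $E$.

Let $m$ be a finite Borel measure on $X$ and let $q\colon X\to E$ be a Borel mapping with $\int q\,dm\le\nu$. For a finite algebra $\mathcal F$ of Borel sets, $\mathbb E(q|\mathcal F)$ denotes the mapping equal to $m(A)^{-1}\int_Aq\,dm$ on each cell $A$ of $\mathcal F$ of positive measure.

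\begin{lemma}\label{mart}
Let $\mathcal F_n$ be increasing finite algebras of Borel sets. Let $M_n\colon X\to E$ be Borel mappings with $\int M_n\,dm\le\nu$ and $\mathbb E(M_{n+1}|\mathcal F_n)=M_n$. Then $M_n$ converges in $E$ almost everywhere to a mapping $p$ with $\int p\,dm=\int M_1\,dm$. If $M_n=\mathbb E(q|\mathcal F_n)$ and the algebras $\mathcal F_n$ generate the Borel $\sigma$-algebra, then $p=q$ almost everywhere.
\end{lemma}

\begin{proof}
The nonnegative integrable martingale $\Phi(M_n)$ converges almost everywhere. Hence $\{M_n(x)\}$ is relatively compact in $E$ for almost every $x$. Take a countable family $\{\varphi_j\}\subset C_b(Y)$ separating finite measures. The bounded martingales $\int\varphi_j\,dM_n$ converge almost everywhere and in $L^1(m)$. So $\{M_n(x)\}$ has only one limit point, and the integral is preserved in the limit. Under the assumptions of the last assertion these martingales converge to $\int\varphi_j\,dq$.
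\end{proof}

The next proposition is a bang-bang principle for plans. For general set-valued mappings in infinite dimensions such principles require saturated measure spaces (see \cite{Sag}), so they are not available here. The proof follows the scheme of convex integration (see, e.g., \cite{MS}): one adds ever faster oscillations whose amplitude is the distance to the target set. Our oscillations are directed towards Dirac measures, which lets us keep the second marginal exactly.

\begin{proposition}\label{key}
Let $m$ be an atomless finite Borel measure on $X$ and let $q\colon X\to E$ be a Borel mapping with $\int q\,dm\le\nu$. Let $L(x)$ be the sections of a Borel subset of $X\times E$. Suppose that for almost every $x$ the set $L(x)$ is closed and convex up to holes, and $q(x)$ belongs to its closed convex hull. Then there is a Borel mapping $p\colon X\to E$ such that
$$
p(x)\in L(x)\quad\text{for $m$-a.e. }x,\qquad \int p\,dm=\int q\,dm .
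$$
\end{proposition}

\begin{proof}
For almost every $x$ choose an open set $U(x)$ without Dirac measures such that $K(x)=L(x)\cup U(x)$ is closed and convex. No measurability of this choice is needed. We have $q(x)\in K(x)$. Observe that for $p,p'\in E$
\begin{equation}\label{stay}
p\in K(x),\quad \rho(p,p')\le\tfrac12\dist(p,L(x))\quad\Longrightarrow\quad p'\in K(x).
\end{equation}
This is trivial if $p\in L(x)$. Otherwise the segment $[p,p']$ misses $L(x)$, so it meets the closed set $K(x)$ and the open set $U(x)$ in the same nonempty set. Being connected, it lies in $K(x)$.

Let $w_k=\max_{B_k}w$, and let $k(n)$ be a sequence taking every natural value infinitely often. We construct Borel mappings $p_n$ with $p_n(x)\in K(x)$ almost everywhere and $\int p_n\,dm=\int q\,dm$, together with increasing finite algebras $\mathcal F_n$. Let $p_1=q$ and let $\mathcal F_0$ be trivial. Given $p_n$, use Lemma~\ref{mart} to choose $\mathcal F_n\supset\mathcal F_{n-1}$ such that $M_n=\mathbb E(p_n|\mathcal F_n)$ satisfies
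\begin{equation}\label{close}
m\bigl(\rho(M_n,p_n)>2^{-n}\bigr)<2^{-n}.
\end{equation}
Write $B=B_{k(n)}$ and put
$$
\varepsilon_n(x)=\frac{\min\{1,\dist(p_n(x),L(x))\}}{4w_{k(n)}} .
$$
The sets $\{x:\dist(p_n(x),L(x))<r\}$ are projections of Borel sets. Hence $\varepsilon_n$ is $m$-measurable, and we take a Borel version of it. For every cell $A$ of $\mathcal F_n$ the two measures
$$
\varepsilon_n(x)\,p_n(x)(B)\,m(dx)\ \text{ on }A,\qquad \int_A\varepsilon_n(x)\,p_n(x)|_B\,m(dx)\ \text{ on }B
$$
have equal mass, and the first one is atomless. So there is a Borel mapping $S_n\colon X\to B$ which, on every cell, takes the first measure to the second. Put
\begin{equation}\label{step}
p_{n+1}(x)=p_n(x)+\varepsilon_n(x)\bigl(p_n(x)(B)\,\delta_{S_n(x)}-p_n(x)|_B\bigr).
\end{equation}
Since $\varepsilon_n\le1$, this is a probability measure in $E$. We have $\rho(p_{n+1},p_n)\le2w_{k(n)}\varepsilon_n$, so $p_{n+1}(x)\in K(x)$ by \eqref{stay}. By the choice of $S_n$,
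$$
\int_Ap_{n+1}\,dm=\int_Ap_n\,dm\qquad\text{for all }A\in\mathcal F_n .
$$
This completes the construction and shows that $\mathbb E(M_{n+1}|\mathcal F_n)=M_n$.

By Lemma~\ref{mart}, $M_n\to p$ almost everywhere, where $\int p\,dm=\int q\,dm$. By \eqref{close} and the Borel--Cantelli lemma, $p_n(x)\to p(x)$ for almost every $x$, and hence $p(x)\in K(x)$. Fix such an $x$ and suppose that $p(x)\notin L(x)$, so that $p(x)\in U(x)$.

Fix $k$ and let $n\to\infty$ along the indices with $k(n)=k$. Then $\varepsilon_n(x)$ has a positive limit, while $p_{n+1}(x)-p_n(x)\to0$ weakly. Since $B_k$ is open and closed, $p_n(x)|_{B_k}\to p(x)|_{B_k}$ weakly. Now \eqref{step} gives
$$
p_n(x)(B_k)\,\delta_{S_n(x)}\to p(x)|_{B_k}.
$$
As $B_k$ is compact, $p(x)|_{B_k}$ is a multiple of a Dirac measure. This holds for every $k$, so $p(x)$ is a Dirac measure. But $U(x)$ contains no Dirac measures. Therefore $p(x)\in L(x)$.
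\end{proof}

The second proposition concerns the classical Monge problem, and we do not claim it as new. Case (a) is standard. Case (b) is a variant of results in \cite{GM} and \cite{CDP14}; the two-point argument below is close to the one used in \cite{LMX} for absolutely continuous measures. Case (c) is due to Bianchini and Bardelloni for finite superlinear $\Psi$, and they outline the general case \cite[Corollary 1.2, Remark 1.6]{BB}. We give a direct proof in the generality we need. It combines a secondary variational problem, as in \cite{CDP11}, with the volume comparison of \cite{Gi} and \cite{CH}.

\begin{proposition}\label{monge}
Let $\Psi\colon\R^d\to[0,+\infty]$ be convex and lower semicontinuous, and let $\theta$ be an atomless finite measure on $\R^d$ such that one of {\rm(a)}, {\rm(b)}, {\rm(c)} holds. Let $\pi$ be a nonnegative measure on $\R^d\times\R^d$ with marginals $\theta$ and $\zeta$ and with
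$$
c(\pi):=\int\Psi(u-z)\,\pi(dz\,du)<\infty.
$$
Then there is a Borel mapping $S$ with $\theta\circ S^{-1}=\zeta$ and $\int\Psi(S(z)-z)\,\theta(dz)\le c(\pi)$.
\end{proposition}

\begin{proof}
We may assume that $\pi\neq0$ and that $\pi$ is optimal for its marginals. The functions $\Psi_k(z)=\inf_v(\Psi(v)+k|z-v|)$ are nonnegative, convex and Lipschitz, and they increase to $\Psi$. Let $c_k$ be the corresponding cost functionals.

(a) The increasing mapping taking $\theta$ to $\zeta$ gives an optimal plan for every $c_k$ (see \cite[Theorem 2.9]{Sant}). It remains to let $k\to\infty$.

(b) The support $\Gamma$ of $\pi$ is cyclically monotone for the continuous cost $\Psi(u-z)$. Suppose that $(z,z+v_1),(z,z+v_2)\in\Gamma$ with $v_1\ne v_2$. By strict convexity, $\langle a_2-a_1,v_2-v_1\rangle>0$ for all $a_i\in\partial\Psi(v_i)$. The subdifferential $\partial\Psi$ is locally bounded and has a closed graph. Hence there are $q_1,q_2\in\mathbb Q^d$ and a rational $r>0$ such that $|v_i-q_i|<r$ and
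\begin{equation}\label{cone}
\langle a_2-a_1,e\rangle>0\quad\text{for all } a_i\in\partial\Psi\bigl(B(q_i,2r)\bigr),\ e\in B(q_2-q_1,r),
\end{equation}
where $B(q,r)$ is an open ball. Fix a triple $(q_1,q_2,r)$ satisfying \eqref{cone}. Let $Z$ be the set of all $z$ for which there are $v_i\in B(q_i,r)$ with $(z,z+v_i)\in\Gamma$, $i=1,2$.

Take $z,z'\in Z$ with corresponding vectors $v_i,v_i'$, and suppose that $e=z-z'$ satisfies $|e|<r$. Let $a_1\in\partial\Psi(v_1+e)$ and $a_2\in\partial\Psi(v_2'-e)$. Monotonicity of $\Gamma$ gives
$$
0\le\Psi(v_1+e)-\Psi(v_1)+\Psi(v_2'-e)-\Psi(v_2')\le\langle a_1-a_2,e\rangle .
$$
Thus $e$ is not in the open cone generated by $B(q_2-q_1,r)$, and by symmetry neither is $-e$. Consequently, every subset of $Z$ of diameter less than $r$ lies in a Lipschitz hypersurface. There are countably many triples, so for $\theta$-almost every $z$ the section of $\Gamma$ has at most one point. Hence $\pi$ is induced by a mapping.

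(c) Put $s(\gamma)=\int|\Lambda(u)-\Lambda(z)|^2\,\gamma(dz\,du)$; the integrand is bounded and continuous. Call a finite nonnegative measure $\gamma$ with $c(\gamma)<\infty$ \emph{efficient} if no $\gamma'$ with the same marginals satisfies $c(\gamma')\le c(\gamma)$ and $s(\gamma')<s(\gamma)$. Efficiency, like optimality, passes to smaller measures and to positive multiples. For $t\in(0,1)$ let $e_t(z,u)=(1-t)z+tu$. We claim the following.

\smallskip
$(*)$ If $\gamma$ is efficient and $W_1,W_2$ are disjoint Borel sets, then the measures $(\gamma|_{\R^d\times W_i})\circ e_t^{-1}$, $i=1,2$, are mutually singular.
\smallskip

Suppose they are not. Gluing along their common part, we obtain a nonzero measure on quadruples $(z,u,z',u')$ with $e_t(z,u)=e_t(z',u')$ whose projections on $(z,u)$ and $(z',u')$ are dominated by the two restrictions of $\gamma$. For such a quadruple, with $v=u-z$ and $v'=u'-z'$, we have
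$$
u'-z=tv+(1-t)v',\quad u-z'=(1-t)v+tv',\quad u'-u=-\tfrac{1-t}{t}(z'-z)\ne0 .
$$
Modify $\gamma$ by replacing these pairs $(z,u),(z',u')$ with $(z,u'),(z',u)$. The marginals are preserved, and $c$ does not increase by convexity. The value of $s$ changes by the integral of $2\langle\Lambda(u')-\Lambda(u),\Lambda(z')-\Lambda(z)\rangle<0$. This contradiction proves $(*)$. The claim also holds for $c_k$ in place of $c$.

Now let $\pi$ minimize $s$ on the compact set of optimal plans. Then $\pi$ is efficient. Suppose that it is not induced by a mapping. Then there are disjoint closed balls $W_1,W_2$, a number $\eta>0$ and a compact set $A$ with $\lambda_d(A)>0$ on which the density of $\theta$ and both functions $\pi^z(W_i)$ are at least $\eta$. Put
$$
\pi_i(dz\,du)=\pi^z(W_i)^{-1}\,\pi^z|_{W_i}(du)\,\lambda_d|_A(dz).
$$
Since $\eta^2(\pi_1+\pi_2)\le\pi$, each $\pi_i$ is optimal for its marginals and $\pi_1+\pi_2$ is efficient.

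Fix $t$. Let $\mathcal D_i$ be the weakly compact set of nonnegative measures $\gamma$ on $A\times W_i$ with first marginal $\lambda_d|_A$ and with $\gamma\circ e_t^{-1}\le(1-t)^{-d}\lambda_d$. Let $\varepsilon>0$. Consider a minimizer of $c_k+\varepsilon s$ with first marginal $\lambda_d|_A$ and a given finitely supported second marginal on $W_i$. It is efficient for $c_k$. The images under $e_t$ of its restrictions to the sets $A\times\{u\}$ are bounded by $(1-t)^{-d}\lambda_d$, and they are mutually singular by $(*)$. So this minimizer belongs to $\mathcal D_i$.

For a continuous cost on a compact space, weak limits of optimal plans are optimal \cite[Theorem 5.20]{V09}. Hence $\mathcal D_i$ contains a minimizer of $c_k+\varepsilon s$ with the marginals of $\pi_i$. Let $\gamma_\varepsilon$ be a limit point of these minimizers as $k\to\infty$. Since the functionals $c_k$ are continuous on $\mathcal D_i$ and increase to $c$,
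$$
c(\gamma_\varepsilon)+\varepsilon s(\gamma_\varepsilon)\le c(\pi_i)+\varepsilon s(\pi_i).
$$
As $c(\gamma_\varepsilon)\ge c(\pi_i)$, we get $s(\gamma_\varepsilon)\le s(\pi_i)$. Letting $\varepsilon\to0$, we obtain $\pi_i'\in\mathcal D_i$ with the marginals of $\pi_i$ such that $c(\pi_i')\le c(\pi_i)$ and $s(\pi_i')\le s(\pi_i)$.

It follows that $\pi_1'+\pi_2'$ is efficient. By $(*)$, its image under $e_t$ is still bounded by $(1-t)^{-d}\lambda_d$. This image has mass $2\lambda_d(A)$. It is concentrated on the closed $Rt$-neighborhood $A_t$ of $A$, where $R$ is the diameter of $A\cup W_1\cup W_2$. Thus $2\lambda_d(A)\le(1-t)^{-d}\lambda_d(A_t)$. As $t\to0$, this gives $2\lambda_d(A)\le\lambda_d(A)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume that the infimum $J$ in \eqref{K} is finite. Write $h(x,p)=\Psi(g(p)-f(x))$.

\emph{Step 1.} As in \cite{BPR} and \cite{P}, we start from a linear problem with a fixed barycenter, but we add a constraint at the atoms. Let $\mathcal R$ be the set of measures $P\in\PP(X\times E)$ with first marginal $\mu$ and $\int p\,dP=\nu$ such that, for every atom $a$ of $\mu$, the restriction of $P$ to $\{a\}\times E$ is concentrated at one point.

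This set is uniformly tight, because $\int\Phi(p)\,dP=\Phi(\nu)$. It is closed: the first two conditions pass to weak limits, and so does the third, since the atoms are isolated. For every plan $\sigma$ it contains the image of $\mu$ under $x\mapsto(x,\sigma^x)$. The function $h$ is nonnegative and lower semicontinuous, so there is $P\in\mathcal R$ with $\int h\,dP\le J$. For every atom $a$ let $(a,\sigma^a)$ be the point carrying $P|_{\{a\}\times E}$.

Let $X'$ be the complement of the set of atoms and let $m=\mu|_{X'}$. Let $Q$ be the projection of $P|_{X'\times E}$ on $E$ and put $\zeta=Q\circ g^{-1}$. It remains to define $\sigma^x$ on $X'$ so that
\begin{equation}\label{goal}
\int\sigma^x\,m(dx)=\int p\,Q(dp),\qquad \int h(x,\sigma^x)\,m(dx)\le\int_{X'\times E}h\,dP .
\end{equation}

\emph{Step 2.} We construct a Borel mapping $T\colon X'\to\R^d$ with
\begin{equation}\label{T}
m\circ T^{-1}=\zeta,\qquad \int\Psi(T-f)\,dm\le\int_{X'\times E}h\,dP .
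\end{equation}
Put $X_0=X'\setminus X_*$. Let $\pi_*$ and $\pi_0$ be the images of $P|_{X_*\times E}$ and $P|_{X_0\times E}$ under $(x,p)\mapsto(f(x),g(p))$. The first marginal of $\pi_*$ is $\theta$. On $X_*$ we put $T=S\circ f$, where $S$ is given by Proposition~\ref{monge} applied to $\pi_*$.

The conditional measures of $\mu|_{X_0}$ with respect to $f$ are the normalized restrictions $\mu^z|_{X_0}$, and they are atomless by \eqref{theta}. Identify $X_0$ with a Borel subset of $[0,1]$, and let $\xi(x)$ be the value at $x$ of the distribution function of the conditional measure with $z=f(x)$. Given $f$, the function $\xi$ is uniformly distributed on $[0,1]$. There is a Borel mapping $F\colon\R^d\times[0,1]\to\R^d$ such that $F(z,\cdot)$ takes Lebesgue measure to the conditional measure $\pi_0^z$ (see \cite[Lemma 3.22]{Kal}). On $X_0$ we put $T=F(f,\xi)$. Then $(f,T)$ takes $\mu|_{X_0}$ to $\pi_0$, and \eqref{T} follows.

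\emph{Step 3.} Let $N$ be the at most countable set of exceptional values of $u$. For $u\in N$ the measures $m|_{\{T=u\}}$ and $Q|_{\{g=u\}}$ have equal mass, and the first one is atomless. On $\{T=u\}$ let $x\mapsto\sigma^x$ be a Borel mapping taking the first measure to the second. Then $g(\sigma^x)=T(x)$ almost everywhere on $\{T\in N\}$.

Let $Q^u$ be the conditional measures of $Q$ with respect to $g$. For $T(x)\notin N$ put $q(x)=\int p\,Q^{T(x)}(dp)$. By \eqref{T},
$$
\int_{\{T\notin N\}}q\,dm=\int_{\{g\notin N\}}p\,Q(dp)\le\nu .
$$
In particular, $q(x)\in E$ almost everywhere. The measure $Q^u$ is concentrated on $\{g=u\}\subset L_u$ for $\zeta$-almost every $u$. By the Hahn--Banach theorem, $q(x)$ belongs to the closed convex hull of $L_{T(x)}$ for almost every $x$.

Apply Proposition~\ref{key} to the measure $m|_{\{T\notin N\}}$ and the Borel set $\{(x,p):T(x)-g(p)\in C\}$. We obtain measures $\sigma^x\in L_{T(x)}$ on $\{T\notin N\}$ with the same integral as $q$. Now the equality in \eqref{goal} holds. Moreover, $T(x)-g(\sigma^x)\in C$ for $m$-almost every $x$, whence
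$$
h(x,\sigma^x)\le\Psi(T(x)-f(x)).
$$
The inequality in \eqref{goal} follows from \eqref{T}. Thus $\sigma^x(dy)\,\mu(dx)$ is a plan of cost at most $J$.
\end{proof}

The following example gives a class of functions $g$ with non-convex level sets to which the theorem applies. Recall that a function $D$ is quasi-concave if all the sets $\{D\ge a\}$ are convex.

\begin{example}\label{disp}
Let $D\colon\PP_w(Y)\to[0,\infty)$ be continuous, quasi-concave and equal to zero on Dirac measures. Let $g=G\circ D$, where $G\colon[0,\infty)\to\R^d$ is an \emph{arbitrary} continuous mapping. Then all level sets of $g$ are convex up to holes. Indeed, if $\{g=u\}\ne\varnothing$, put $a=\min G^{-1}(u)$ and $U=\{D>a\}$. The set $U$ contains no Dirac measures, and $\{g=u\}\cup U=\{D\ge a\}$.

For instance, on a complete separable metric space $(Y,\varrho)$ one can take
$$
D(p)=\inf_{y'\in Y}\int\varrho(y,y')^r\,p(dy),\qquad w(y)=1+\varrho(y,y_0)^r,\quad r\ge1.
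$$
This function is concave. It is continuous, being the $r$-th power of the Kantorovich distance of order $r$ from $p$ to the set of Dirac measures. In particular, the problem
$$
\int_X\bigl(\Var(\sigma^x)-f(x)\bigr)^2\,\mu(dx)\to\inf,\qquad\sigma\in\Pi(\mu,\nu),
$$
has a solution for every $\mu$, every Borel function $f$ and every $\nu\in\PP(\R^n)$ with a finite second moment. This cost function is not convex in $p$ and satisfies neither (i) nor (ii) of Theorem~\ref{old}.
\end{example}

\section{Non-existence for the Kantorovich problem in dimension $d\ge2$}

Theorem~\ref{main} puts no restriction on $\mu$ and $f$ when $d=1$. For $d\ge2$ we show that the restriction in case (b) is exact: every pair $(\mu,f)$ which violates it gives a problem without solutions.

\begin{theorem}\label{sharpmu}
Let $d\ge2$, $\mu\in\PP(X)$, and let $f\colon X\to\R^d$ be Borel. Suppose that the measure $\theta$ from \eqref{theta} is positive on some Lipschitz hypersurface. Then there are a bounded open box $Y\subset\R^d$, a measure $\nu\in\PP(Y)$, a continuous mapping $g\colon\PP(Y)\to\R^d$ with convex level sets and a strictly convex function $\Psi\colon\R^d\to[0,\infty)$ such that the infimum in \eqref{K} is finite and is not attained.
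\end{theorem}

\begin{proof}
Choose coordinates $z=(z',z_d)$ in which the hypersurface is $\Sigma=\{z_d=\phi(z')\}$, where $\phi$ is $\ell$-Lipschitz. Write $f=(f',f_d)$ and $t(x)=f_d(x)-\phi(f'(x))$. Put
$$
\omega(v)=\sqrt{1+v^2},\qquad \Psi(z)=\ell|z'|+|z'|^2+\omega(z_d).
$$
Take a bounded function $\chi\in C^1(\R)$ with $\chi>0$ and $\chi'>0$ such that $\chi'+\omega'$ is negative on $(-\infty,-2)$, zero on $I=[-2,-1]$ and positive on $(-1,\infty)$. This is possible because $\omega'<0$ on $(-\infty,0)$.

For $t\in\R$ let $a(t)$ be the minimum of $v\mapsto\omega(v-t)+\chi(v)$, and let $I_t$ be the compact set of minimum points. The function $a$ is bounded and continuous, the function $t\mapsto\min I_t$ is lower semicontinuous, and $I_0=I$. The sets $I_t$ are pairwise disjoint, since the equation $\omega'(v-t)=-\chi'(v)$ determines $t$ from $v$.

The mapping $H(z',v)=(\Lambda(z'),\sqrt{\chi(v)})$ is a homeomorphism of $\R^d$ onto a bounded open box $Y$. Define a homeomorphism $G\colon Y\to\R^d$ and the mapping $g$ by
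$$
G(H(z',v))=(z',\phi(z')+v),\qquad g(p)=G(b(p)).
$$
Then $g$ is continuous and has convex level sets. Let $X_1=\{x:\mu(\{x\})=0,\ t(x)=0\}$ and $\alpha=(\mu|_{X_1})\circ(f')^{-1}$. Put
$$
\eta=\alpha\otimes\lambda_1|_I+(\mu|_{X\setminus X_1})\circ(f',\min I_{t})^{-1},\qquad \nu=\eta\circ H^{-1}.
$$

For a plan $\sigma$ write $b(\sigma^x)=H(z'(x),v(x))$. Then
$$
g(\sigma^x)-f(x)=\bigl(z'-f',\ \phi(z')-\phi(f')+v-t\bigr).
$$
Since $\omega$ is $1$-Lipschitz, the cost $h(x,p)=\Psi(g(p)-f(x))$ satisfies
\begin{equation}\label{two}
0\le h(x,\sigma^x)-|z'-f'|^2-\omega(v-t)\le2\ell|z'-f'| .
\end{equation}
Furthermore,
\begin{equation}\label{low}
\omega(v-t)\ge a(t)-\chi(v)=a(t)-\Bigl(\int y_d\,d\sigma^x\Bigr)^2\ge a(t)-\int y_d^2\,d\sigma^x .
\end{equation}
Therefore $J_h(\sigma)\ge J_0:=\int a(t)\,d\mu-\int y_d^2\,d\nu$.

We show that $J_0$ is the infimum. Split $X_1$ into countably many Borel sets $A$ on which the oscillation of $f'$ is at most $\varepsilon$. On each of them let $(z',v)$ be a Borel mapping taking $\mu|_A$ to $\bigl((\mu|_A)\circ(f')^{-1}\bigr)\otimes\lambda_1|_I$. Outside $X_1$ let $(z',v)=(f',\min I_t)$. The measures $\sigma^x=\delta_{H(z'(x),v(x))}$ define a plan for which $|z'-f'|\le\varepsilon$ and equality holds throughout \eqref{low}, almost everywhere. By \eqref{two}, its cost is at most $J_0+\varepsilon^2+2\ell\varepsilon$.

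Suppose now that $J_h(\sigma)=J_0$. By \eqref{two} and \eqref{low}, almost everywhere we have $z'=f'$, $v\in I_t$ and $y_d=\sqrt{\chi(v(x))}$. Under $\sigma$ the vector $y'=(y_1,\dots,y_{d-1})$ has conditional mean $\Lambda(f'(x))$. By the definition of $\nu$, it also has the same distribution as $\Lambda(f'(x))$. Comparing second moments, we get $y'=\Lambda(f'(x))$ almost everywhere. Hence $\eta=\mu\circ(f',v)^{-1}$.

Let $N$ be the at most countable set of values of $f'$ at the atoms of $\mu$, and put
$$
X_2=\{x\in X_*:\ t(x)=0,\ f'(x)\notin N,\ v(x)\in I\}.
$$
Since $\theta$ is atomless, $\mu(X_2)=\theta(\Sigma)>0$. So the Souslin set $Z=(f',v)(X_2)$ has $\eta(Z)>0$. On the other hand, $Z$ lies in $(\R^{d-1}\setminus N)\times I$, where $\eta$ coincides with $\alpha\otimes\lambda_1|_I$. For each $z'$ the section of $Z$ is at most countable, because so is $X_*\cap f^{-1}(z',\phi(z'))$. Thus $\eta(Z)=0$, a contradiction.
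\end{proof}

Without strict convexity, absolute continuity in case (c) cannot be replaced by the dimension condition of Theorem~\ref{old}.

\begin{example}
Let $\mu$ and $\nu$ be the uniform distributions on $[0,1]$ and $[-1,1]$. By \cite[Example 4.6]{P}, the problem with the cost function $(b(p)^2-x^2)^2$ has no solution. This is problem \eqref{K} with $d=2$ and
$$
\Psi(z)=z_1^2,\qquad g(p)=(b(p)^2,b(p)),\qquad f(x)=(x^2,\tau(x)),
$$
where $\tau$ is any Borel function. The level sets of $g$ are convex. Take $\tau(x)=\sum_{j\ge1}2^{-j}x_{j^2}$, where $x_i$ are the binary digits of $x$. The distribution of $(x,\tau(x))$ gives mass at most $2^{-2n+\sqrt n}$ to every dyadic square of side $2^{-n}$. Hence it vanishes on all sets of Hausdorff dimension less than $2$. The same is true of $\mu\circ f^{-1}$, since $x\mapsto x^2$ is locally bi-Lipschitz for $x>0$.
\end{example}

\section{Kantorovich problem with the cost function $(g(\sigma^x)-x)^2$}

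We now turn to the assumption on $g$ for $d=1$. We test it on the problem
\begin{equation}\label{quad}
\int_\R\bigl(g(\sigma^x)-x\bigr)^2\,\mu(dx)\to\inf,\qquad\sigma\in\Pi(\mu,\nu).
\end{equation}
Let $Y\subset\R^n$ be a convex compact set. We consider two classes of continuous functions $g\colon\PP(Y)\to\R$:

(A) $g(p)=G(b(p))$, where $G\in C(Y)$;

(B) $\dim Y\ge2$, $g$ is quasi-concave, and $g(p)>\min_{y\in\operatorname{supp}p}g(\delta_y)$ for every finitely supported $p$ which is not a Dirac measure.

\noindent
If $\dim Y\ge2$, class (B) contains all strictly quasi-concave continuous functions and all functions $\int\varphi\,dp+\Var(p)$ with $\varphi\in C(Y)$.

\begin{theorem}\label{sharpg}
For a function $g$ of class {\rm(A)} or {\rm(B)} the following are equivalent:

{\rm(i)} the infimum in \eqref{K} is attained for all $X$, $\mu$, $\nu$, all Borel $f$ and all convex lower semicontinuous $\Psi\colon\R\to[0,+\infty]$;

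{\rm(ii)} the infimum in \eqref{quad} is attained for all $\nu\in\PP(Y)$ and all atomless $\mu\in\PP(\R)$ with compact support;

{\rm(iii)} all level sets of $g$ are convex up to holes;

{\rm(iv)} in case {\rm(A)}, all level sets of $G$ are convex; in case {\rm(B)}, $g$ is constant on Dirac measures.
\end{theorem}

\begin{proof}
In case (A) it is obvious that (iv) implies (iii). In case (B), let $g=g_0$ on Dirac measures. Then $g\ge g_0$ by quasi-concavity and continuity, and Example~\ref{disp} applies to $D=g-g_0$. Next, (iii) implies (i) by Theorem~\ref{main}, and (i) implies (ii). So we assume that (iv) fails and disprove (ii).

First we find an open interval $I$ and Borel mappings $l,r\colon I\to Y$ with $l(u)\ne r(u)$ and $g(\delta_{l(u)})=g(\delta_{r(u)})=u$ which have the following property.

\smallskip
$(**)$ If $F\subset I$ is finite, $u=\min F$, and $p$ is a probability measure on $l(F)\cup r(F)$ with $g(p)=u$, then $p=\delta_{l(u)}$ or $p=\delta_{r(u)}$.
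\smallskip

In case (A) there are a segment $[y_0,y_1]$ and a point $y_*$ in it with $G(y_0)=G(y_1)\ne G(y_*)$. Statement (ii) does not change if $g$ is replaced by $-g$, so we may assume that $G(y_*)>G(y_0)$. For $u\in I=(G(y_0),G(y_*))$ let $l(u)$ and $r(u)$ be the points of the segment nearest to $y_*$, one on each side, at which $G=u$. Strictly between them we have $G>u$, and the points $l(v),r(v)$ with $v>u$ lie there. Hence the measure $p$ in $(**)$ is concentrated on $[l(u),r(u)]$ and its barycenter is an endpoint. This proves $(**)$.

In case (B) take $y_0,y_1$ with $g(\delta_{y_0})<g(\delta_{y_1})$, and let $I$ be the open interval between these values. Since $\dim Y\ge2$, there are two arcs in $Y$ from $y_0$ to $y_1$ which meet only at the endpoints. Let $l(u)$ and $r(u)$ be the first points of these arcs at which $g(\delta_y)=u$. Then $(**)$ follows from the strict inequality in (B). In both cases $l(u)$ and $r(u)$ move monotonically along arcs, so $l$ and $r$ are Borel.

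By Lusin's theorem, there is a nonempty compact set $K\subset I$ without isolated points on which $l$ and $r$ are continuous. For $\mu\in\PP(K)$ put
$$
\nu_\mu=\tfrac12\bigl(\mu\circ l^{-1}+\mu\circ r^{-1}\bigr).
$$
Let $\mathcal Z(\mu)$ be the set of all $Q\in\PP(\PP(Y))$ with $\int p\,Q(dp)=\nu_\mu$ and $Q\circ g^{-1}=\mu$. It contains the image of $\nu_\mu$ under $y\mapsto\delta_y$, and the graph of $\mathcal Z$ is compact. Hence the function
$$
\kappa(\mu)=\max_{Q\in\mathcal Z(\mu)}\int\Var(p)\,Q(dp)
$$
is upper semicontinuous on $\PP(K)$.

Let $\mu$ have finite support $F$, let $u=\min F$ and $Q\in\mathcal Z(\mu)$. Then $Q$-almost every $p$ is concentrated on $l(F)\cup r(F)$. By $(**)$, the measure $Q|_{\{g=u\}}$ is carried by $\delta_{l(u)}$ and $\delta_{r(u)}$. Its mass $\mu(\{u\})$ equals $\nu_\mu(\{l(u),r(u)\})$. So the rest of $Q$ is carried by measures vanishing at $l(u)$ and $r(u)$. Repeating the argument with $F\setminus\{u\}$, and so on, we see that $Q$ is carried by Dirac measures. Thus $\kappa(\mu)=0$.

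Consequently, $\{\kappa=0\}$ is a dense $G_\delta$-set in $\PP(K)$. So is the set of atomless measures, because $K$ has no isolated points. By Baire's theorem there is an atomless $\mu\in\PP(K)$ with $\kappa(\mu)=0$. We take this $\mu$ and $\nu=\nu_\mu$.

The infimum in \eqref{quad} is zero. Indeed, split $K$ into finitely many Borel sets $A$ of diameter at most $\varepsilon$. On each of them take a mapping $S$ transforming $\mu|_A$ into the half-sum of its images under $l$ and $r$. The plan with $\sigma^x=\delta_{S(x)}$ has cost at most $\varepsilon^2$.

Suppose that some plan $\sigma$ has zero cost. Then the distribution of $x\mapsto\sigma^x$ belongs to $\mathcal Z(\mu)$. Since $\kappa(\mu)=0$, almost every $\sigma^x$ is a Dirac measure at a point of $l(K)\cup r(K)$. As $g(\sigma^x)=x$, this point is $l(x)$ or $r(x)$. Let $A=\{x:\sigma^x=\delta_{l(x)}\}$. The mappings $l$ and $r$ are injective and have disjoint images. Hence
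$$
\mu(A\cap B)=\nu(l(B))=\tfrac12\mu(B)
$$
for every Borel set $B\subset K$. The choices $B=A$ and $B=K$ give $\mu(A)=0$ and $\mu(A)=1/2$. Thus the infimum is not attained.
\end{proof}

For example, let $\dim Y\ge2$ and $g(p)=\int\varphi\,dp+\Var(p)$ with $\varphi\in C(Y)$. Then problem \eqref{quad} is solvable for all marginals if and only if $\varphi$ is constant. We do not claim that the condition on level sets is necessary outside the classes (A) and (B).

\begin{thebibliography}{99}

\bibitem{ABP} B. Acciaio, M. Beiglb\"ock, G. Pammer, Weak transport for non-convex costs and model-independence in a fixed-income market, Math. Finance 31 (2021), 1423--1453.

\bibitem{ABC} J.-J. Alibert, G. Bouchitt\'e, T. Champion, A new class of costs for optimal transport planning, European J. Appl. Math. 30 (2019), 1229--1263.

\bibitem{BBP} J. Backhoff-Veraguas, M. Beiglb\"ock, G. Pammer, Existence, duality, and cyclical monotonicity for weak transport costs, Calc. Var. Partial Differential Equations 58 (2019), Paper 203.

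\bibitem{BPRS} M. Beiglb\"ock, G. Pammer, L. Riess, S. Schrott, The fundamental theorem of weak optimal transport, arXiv:2501.16316.

\bibitem{BB} S. Bianchini, M. Bardelloni, The decomposition of optimal transportation problems with convex cost, arXiv:1409.0515.

\bibitem{B07} V.I. Bogachev, Measure Theory, Vols. 1, 2, Springer, Berlin, 2007.

\bibitem{BPR} V.I. Bogachev, S.N. Popova, A.V. Rezbaev, On nonlinear Kantorovich problems with density constraints, Moscow Math. J. 23 (2023), 285--307.

\bibitem{BR} V.I. Bogachev, A.V. Rezbayev, Existence of solutions to the nonlinear Kantorovich transportation problem, Math. Notes 112 (2022), 369--377.

\bibitem{CH} F. Cavalletti, M. Huesmann, Existence and uniqueness of optimal transport maps, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire 32 (2015), 1367--1377.

\bibitem{CDP11} T. Champion, L. De Pascale, The Monge problem in $\R^d$, Duke Math. J. 157 (2011), 551--572.

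\bibitem{CDP14} T. Champion, L. De Pascale, On the twist condition and $c$-monotone transport plans, Discrete Contin. Dyn. Syst. 34 (2014), 1339--1353.

\bibitem{GM} W. Gangbo, R.J. McCann, The geometry of optimal transportation, Acta Math. 177 (1996), 113--161.

\bibitem{Gi} N. Gigli, Optimal maps in non branching spaces with Ricci curvature bounded from below, Geom. Funct. Anal. 22 (2012), 990--999.

\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali, Kantorovich duality for general transport costs and applications, J. Funct. Anal. 273 (2017), 3327--3405.

\bibitem{Kal} O. Kallenberg, Foundations of Modern Probability, 2nd ed., Springer, New York, 2002.

\bibitem{LMX} G. Liu, M. Magnabosco, Y. Xia, On the existence of $L^p$-optimal transport maps for norms on $\R^N$, arXiv:2410.22576.

\bibitem{MS} S. M\"uller, V. \v Sver\'ak, Convex integration for Lipschitz mappings and counterexamples to regularity, Ann. of Math. 157 (2003), 715--742.

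\bibitem{P} S.N. Popova, On nonlinear Kantorovich problems for cost functions of a special form, St. Petersburg Math. J. 36 (2025), 619--639. Statements are quoted from arXiv:2212.10473.

\bibitem{Sag} N. Sagara, Relaxation and purification for nonconvex variational problems in dual Banach spaces: the minimization principle in saturated measure spaces, arXiv:1604.02514.

\bibitem{Sant} F. Santambrogio, Optimal Transport for Applied Mathematicians, Birkh\"auser, Cham, 2015.

\bibitem{V09} C. Villani, Optimal Transport: Old and New, Springer, Berlin, 2009.

\end{thebibliography}

\end{document}
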